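# A SHORT PROOF OF THE GLOBAL ERROR BOUNDS FOR THE TENSOR COMPLEMENTARITY PROBLEM WITH A $P$-TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhang and Huang bounded the distance from a vector to the solution set of a tensor complementarity problem with a $P$-tensor, from above and below, by two residuals that depend on a solution. We derive both of their results, with improved constants, from one elementary inequality for the minimum of two real numbers.

## 1. Introduction

For a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a solution of
$$\min\{x,\,Mx+q\}=0,$$
where the minimum is taken componentwise [3]. A global error bound compares the distance from an arbitrary vector $u$ to the solution set with a residual, such as $\|\min\{u,Mu+q\}\|_\infty$.

For a $P$-matrix, Mathias and Pang [7] proved a two-sided bound whose constants contain the factor $1+\|M\|_\infty$. Chen and Xiang [2] wrote the residual vector as $(I-D+DM)(u-\hat x)$, where $\hat x$ is the solution and $D$ is diagonal with entries in $[0,1]$. Their estimates for these matrices and their inverses give the factor $\max\{1,\|M\|_\infty\}$.

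For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, the tensor complementarity problem TCP$(\mathcal A,q)$ asks for a solution of
$$\min\{x,\,\mathcal Ax^{m-1}+q\}=0,\qquad (\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Equivalently, $x$ and $\mathcal Ax^{m-1}+q$ must be nonnegative and orthogonal.

Zheng, Zhang and Huang [10] gave two extensions of the Mathias–Pang bound to $P$-tensors. Each upper estimate is proved through an auxiliary complementary pair, and each lower estimate through four subcases. Deb, Dutta and Das [4] refined the first extension, using the same auxiliary pair and then solving a quadratic inequality. Liu and Huang [6] also gave a new lower error bound. Their paper was not available for comparison, so no priority is claimed here for the lower constants.

We show that all four estimates of [10] follow from Lemma 3.1, which is proved in a few lines with no case distinction. Its starting point is due to Chen and Xiang in the linear setting: a difference of two minima lies between the differences of their arguments. The product inequality that results also occurs in [4, 7, 10]. The step added here is to reflect each residual component in the interval that contains it. One number then controls both the upper and the lower estimate, and the auxiliary pair, the quadratic inequality and the inverse matrices all become unnecessary.

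Section 2 gives the definitions and states the results of [10], Section 3 proves them in a stronger form, and Section 4 concludes. No result on tensors or complementarity problems is used without proof.

Throughout, $m\ge2$ and $[n]:=\{1,\dots,n\}$. We write $\mathbb T_{m,n}$ for the set of real tensors of order $m$ and dimension $n$, $e_i$ for the $i$th unit vector, and $S$ for the solution set of the TCP$(\mathcal A,q)$.

## 2. Preliminaries

**Definition 2.1.** [8] We call $\mathcal A\in\mathbb T_{m,n}$ a *$P$-tensor* if $\max_{i\in[n]}x_i(\mathcal Ax^{m-1})_i>0$ for every $x\neq0$.

Taking $x=\pm e_1$ gives $a_{1\cdots1}>0$ and $(-1)^ma_{1\cdots1}>0$. So a $P$-tensor is nonzero and, as observed in [9], has even order. The componentwise real root $y^{[1/(m-1)]}$ is therefore defined for all $y\in\mathbb R^n$, and it preserves signs.

For a $P$-tensor $\mathcal A$, put
$$\|\mathcal A\|_\infty:=\max_{i\in[n]}\sum_{i_2,\dots,i_m=1}^n|a_{ii_2\cdots i_m}|,\qquad L:=\|\mathcal A\|_\infty^{1/(m-1)}.$$
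Following Song and Qi [8], let
$$F_{\mathcal A}x:=(\mathcal Ax^{m-1})^{[1/(m-1)]},\qquad T_{\mathcal A}x:=\|x\|_2^{2-m}\mathcal Ax^{m-1}\quad(T_{\mathcal A}0:=0),$$
and for $G\in\{F_{\mathcal A},T_{\mathcal A}\}$ let
$$\alpha(G):=\min_{\|x\|_\infty=1}\ \max_{i\in[n]}x_i(Gx)_i .$$
We need the following standard consequences of these definitions (see [8, 10]).

**Lemma 2.2.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor. Then $\alpha(F_{\mathcal A})>0$ and $\alpha(T_{\mathcal A})>0$, and every $x\in\mathbb R^n$ satisfies*
$$\|F_{\mathcal A}x\|_\infty\le L\|x\|_\infty,\qquad \alpha(F_{\mathcal A})\|x\|_\infty^2\le\max_{i\in[n]}x_i(F_{\mathcal A}x)_i, \tag{1}$$
$$\|\mathcal Ax^{m-1}\|_\infty\le\|\mathcal A\|_\infty\|x\|_\infty^{m-1},\qquad \alpha(T_{\mathcal A})\|x\|_\infty^m\le\max_{i\in[n]}x_i(\mathcal Ax^{m-1})_i. \tag{2}$$

*Proof.* Each $\alpha$ is the minimum of a positive continuous function on a compact set. For (1) and (2), homogeneity lets us assume $\|x\|_\infty=1$. The inequalities on the left then follow from the triangle inequality. Those on the right follow from the definition of $\alpha$, using $\|x\|_2^{m-2}\ge1$ in (2). $\square$

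The next fact is known [1]. It serves only to ensure that a nearest solution exists, and plays no part in the estimates. We include the usual fixed-point argument (see [5]).

**Lemma 2.3.** *If $\mathcal A\in\mathbb T_{m,n}$ is a $P$-tensor and $q\in\mathbb R^n$, then $S$ is closed and nonempty.*

*Proof.* Closedness follows from continuity. Let $f(x):=\mathcal Ax^{m-1}+q$, choose $R>0$ with $\alpha(T_{\mathcal A})R^{m-1}>\|q\|_\infty$, and let $\Pi$ be the Euclidean projection onto $[0,R]^n$. By Brouwer's theorem, the continuous self-map $x\mapsto\Pi(x-f(x))$ of this cube has a fixed point $x$.

At this point, $f_i(x)>0$ forces $x_i=0$, and $f_i(x)<0$ forces $x_i=R$. Hence $x_if_i(x)\le0$ for all $i$, and (2) gives $\alpha(T_{\mathcal A})\|x\|_\infty^m\le\|q\|_\infty\|x\|_\infty$. This excludes $\|x\|_\infty=R$. So $f(x)\ge0$, and $x\in S$. $\square$

For $\hat x\in S$ and $u\in\mathbb R^n$, the bounds of [10] are expressed through
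$$r_{\hat x}(u):=\big\|\min\{u,\ F_{\mathcal A}(u-\hat x)+(\mathcal A\hat x^{m-1}+q)^{[1/(m-1)]}\}\big\|_\infty,$$
$$\rho_{\hat x}(u):=\big\|\min\{u,\ \mathcal A(u-\hat x)^{m-1}+\mathcal A\hat x^{m-1}+q\}\big\|_\infty .$$

**Theorem 2.4.** [10, Theorems 3.2 and 3.4] *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor, let $q,u\in\mathbb R^n$, and let $\hat x$ be a point of $S$ nearest to $u$ in the norm $\|\cdot\|_\infty$. Then*
$$\frac{r_{\hat x}(u)}{1+L}\le\|u-\hat x\|_\infty\le\frac{1+L}{\alpha(F_{\mathcal A})}\,r_{\hat x}(u). \tag{3}$$
*Moreover, with $\rho:=\rho_{\hat x}(u)$ and $C:=1+\|\mathcal A\|_\infty$,*
$$\min\Big\{\frac{\rho}{C},\Big(\frac{\rho}{C}\Big)^{\frac1{m-1}}\Big\}\le\|u-\hat x\|_\infty\le\max\Big\{\Big(\frac{C\rho}{\alpha(T_{\mathcal A})}\Big)^{\frac1{m-1}},\frac{C\rho}{\alpha(T_{\mathcal A})}\Big\}. \tag{4}$$

This is the theorem we now prove.

## 3. Error bounds for the TCP$(\mathcal A,q)$

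Both residuals are obtained by shifting the two members of a complementary pair and taking the minimum. The following lemma treats arbitrary shifts.

**Lemma 3.1.** *Let $a,b,d,g\in\mathbb R^n$ with $\min\{a,b\}=0$, and let $v:=\min\{a+d,\,b+g\}$. If $\|d\|_\infty\le N$ and $\|g\|_\infty\le N$, then*
$$\|v\|_\infty\le N\qquad\text{and}\qquad\max_{i\in[n]}d_ig_i\le N\|v\|_\infty .$$

*Proof.* Fix $i$, and put $s:=\min\{d_i,g_i\}$ and $t:=\max\{d_i,g_i\}$. Since $\min\{a_i,b_i\}=0$,
$$s=\min\{a_i+s,\,b_i+s\}\le v_i\le\min\{a_i+t,\,b_i+t\}=t .$$
So $v_i$ and its reflection $s+t-v_i$ both lie in $[s,t]\subseteq[-N,N]$. Hence $|v_i|\le N$, and
$$d_ig_i=st\le st+(v_i-s)(t-v_i)=v_i(s+t-v_i)\le N|v_i|.\qquad\square$$

We first apply the lemma with the quantity $\alpha(F_{\mathcal A})$.

**Theorem 3.2.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor, let $q\in\mathbb R^n$, and put $K:=\max\{1,L\}$. For every $\hat x\in S$ and every $u\in\mathbb R^n$,*
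$$\frac{r_{\hat x}(u)}{K}\le\|u-\hat x\|_\infty\le\frac{K}{\alpha(F_{\mathcal A})}\,r_{\hat x}(u). \tag{5}$$

*Proof.* Put $d:=u-\hat x$ and $\delta:=\|d\|_\infty$. By (1) and because $\hat x\in S$, Lemma 3.1 applies with
$$a=\hat x,\qquad b=(\mathcal A\hat x^{m-1}+q)^{[1/(m-1)]},\qquad g=F_{\mathcal A}d,\qquad N=K\delta .$$
Here $\|v\|_\infty=r_{\hat x}(u)$, so the lemma and (1) give
$$r_{\hat x}(u)\le K\delta\qquad\text{and}\qquad\alpha(F_{\mathcal A})\,\delta^2\le\max_{i\in[n]}d_ig_i\le K\delta\,r_{\hat x}(u).$$
These are the two inequalities in (5), the upper one being trivial when $\delta=0$. $\square$

Omitting the roots gives the bound in terms of $\alpha(T_{\mathcal A})$.

**Theorem 3.3.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor and let $q\in\mathbb R^n$. For every $\hat x\in S$ and every $u\in\mathbb R^n$, with $\rho:=\rho_{\hat x}(u)$,*
$$\min\Big\{\rho,\Big(\frac{\rho}{\|\mathcal A\|_\infty}\Big)^{\frac1{m-1}}\Big\}\le\|u-\hat x\|_\infty\le\max\Big\{\Big(\frac{\rho}{\alpha(T_{\mathcal A})}\Big)^{\frac1{m-1}},\frac{\|\mathcal A\|_\infty\,\rho}{\alpha(T_{\mathcal A})}\Big\}. \tag{6}$$

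*Proof.* Keep $d$ and $\delta$ as above. By (2), Lemma 3.1 applies with
$$a=\hat x,\qquad b=\mathcal A\hat x^{m-1}+q,\qquad g=\mathcal Ad^{m-1},\qquad N=\max\{\delta,\ \|\mathcal A\|_\infty\delta^{m-1}\}.$$
Together with (2), it gives
$$\rho\le N\qquad\text{and}\qquad\alpha(T_{\mathcal A})\,\delta^m\le N\rho .$$
If $N=\delta$, these inequalities place $\delta$ between the first entries of the two braces in (6). If $N=\|\mathcal A\|_\infty\delta^{m-1}$, they place it between the second entries. $\square$

*Proof of Theorem 2.4.* A nearest point $\hat x$ exists by Lemma 2.3. Since $K\le1+L$, (5) implies (3). Since $1\le C$ and $\|\mathcal A\|_\infty\le C$, (6) implies (4) entry by entry. $\square$

The characterization of the zeros of the residuals, established separately in [10, Theorems 3.1 and 3.3], can be read off from (5) and (6).

**Corollary 1.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a $P$-tensor, let $q,u\in\mathbb R^n$, and let $\hat x\in S$. Then*
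$$r_{\hat x}(u)=0\iff u=\hat x\iff\rho_{\hat x}(u)=0 .$$

Strong $P$-tensors form a subclass of the $P$-tensors, so the bounds in [10, Corollaries 2 and 3] are included as well. We finish by comparing (5) with the other bounds mentioned in the introduction.

**Remark 1.** For $m=2$ and $\mathcal A=M$, we have $r_{\hat x}(u)=\|\min\{u,Mu+q\}\|_\infty$. Then (5) is the bound of Mathias and Pang [7] with the improved factor $\max\{1,\|M\|_\infty\}$ that appears in [2].

**Remark 2.** Use the notation of the proof of Theorem 3.2, and write $r=r_{\hat x}(u)$ and $\alpha=\alpha(F_{\mathcal A})$. The refinement in [4, Theorem 3.2] is the result of solving
$$\alpha\delta^2-(1+L)r\delta+v_j^2\le0$$
for $\delta$, where $j$ is a particular index. This inequality follows from (5) for every $j$. Indeed, (1) gives $\alpha\le L$, so $K+\alpha/K\le K+L/K=1+L$. As $v_j^2\le r^2$,
$$\alpha\delta^2-(1+L)r\delta+v_j^2\le\alpha\delta^2-\Big(K+\frac{\alpha}{K}\Big)r\delta+r^2=(\alpha\delta-Kr)\Big(\delta-\frac rK\Big)\le0 .$$

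**Remark 3.** Both constants in (5) can be attained. Let $m$ be even, $n\ge2$ and $\lambda>0$. Take the diagonal tensor with $(\mathcal Ax^{m-1})_i=(\lambda x_i)^{m-1}$, and take $q=e_2-\lambda^{m-1}e_1$. Then $S=\{e_1\}$ and $L=\alpha(F_{\mathcal A})=\lambda$, so for $u\ne e_1$ the bound (5) reads
$$\min\{1,\lambda\}\le\frac{r_{e_1}(u)}{\|u-e_1\|_\infty}\le\max\{1,\lambda\}.$$
For small $\varepsilon>0$, the quotient equals $\lambda$ at $u=e_1+\varepsilon e_1$ and equals $1$ at $u=e_1+\varepsilon e_2$.

## 4. Conclusions

For a $P$-tensor, the two global error bounds of [10] follow from two substitutions in Lemma 3.1. The resulting estimates hold for every solution and have improved constants. The first also implies the refinement in [4, Theorem 3.2].

As in [10], the residuals involve the solution $\hat x$ when $m>2$, so in general they cannot be evaluated before a solution is known. Bounds in terms of the computable residual $\|\min\{u,\mathcal Au^{m-1}+q\}\|_\infty$ are a separate question, which is not treated here.
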